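# Limits of polynomial certificates and cap models for classical simulations of quantum communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montina and Wolf derived a dual problem whose feasible points bound from below the classical cost of simulating a quantum channel. For a noiseless channel of dimension $N$ followed by a two-outcome rank-1 test, their multipliers of degree 1 gave a bound that saturates at about 7 bits. We determine how much is gained by raising the degree. In high dimension, the best bound of degree $k$ saturates at $(\frac32+o(1))\log^2k$ nats as $k\to\infty$. More generally, it is asymptotic to $2\log k\log K-\frac12\log^2K$, where $K=\min(k,N)$, provided that $k\to\infty$ and $\log\log k=o(\log N)$. The true cost is of order $N$, and the degree needed to certify this order is $e^{\Theta(N)}$, which is doubly exponential in the number of qubits. We also disprove, for every $N\ge4$, the hypothesis that the optimal simulation accepts on spherical caps. In these dimensions, checking the dual constraints only on caps can certify false bounds.

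## I. INTRODUCTION

A message of $n$ qubits can do the work of exponentially many classical bits. The size of this advantage is measured by the classical communication needed to reproduce the preparation, transmission and measurement of a quantum state. How complicated does a proof of a good lower bound have to be? In Ref. [1], the asymptotic communication cost was reduced to a convex minimization. Montina and Wolf [2] derived the dual maximization, in which a proof consists of one function, the multiplier, subject to a family of inequalities.

They applied the dual problem to a noiseless channel of dimension $N=2^n$ followed by a test $\{|\phi\rangle\langle\phi|,\,1-|\phi\rangle\langle\phi|\}$. First, they took multipliers of degree 1 in the Born probability and reported a bound tending to about $6.998$ bits as $N\to\infty$. Then, they conjectured the bound $\frac12N\log N$ from two hypotheses. One implies that, in the optimal simulation, the set of tests accepted by the receiver has volume $1/N$. The other implies that this set is a cap.

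The order of the true cost follows from other work. Lower bounds linear in $N$ come from sets without orthogonal pairs [3]. For $N\ge4$, no finite alphabet simulates the channel exactly [4], but Castellano, Sekatski and Brunner [5] gave a one-way simulation of all measurements with average cost $O(N\log N)$. For two outcomes, their construction costs $O(N)$, as recalled in Sec. II A. Thus, the conjectured bound fails for large $N$. This does not tell us whether a higher degree removes the saturation, nor which hypothesis is at fault. To our knowledge, only degree 1 has been analyzed [2,6]. Caps also remain a natural guess, since a recent preprint proves that they are the largest real sets without orthogonal pairs [7].

In this paper, we show that multipliers of degree $k$ give about
$$
\Phi(k,N)\equiv2\log k\,\log K-\tfrac12\log^2K,\qquad K\equiv\min(k,N),\tag{1}
$$
when $k$ is large and $\log\log k=o(\log N)$ (Theorem 1). In particular, a degree polynomial in $N$ certifies only $O(n^2)$ bits. To certify order $2^n$, degree $e^{\Theta(2^n)}$ is necessary and sufficient (Theorem 2). Finally, we show that caps are strictly suboptimal for every $N\ge4$ (Theorem 3).

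Let us fix the setting. Alice holds $\psi$ and Bob holds $\phi$, both in $\mathbb{CP}^{N-1}$. The invariant measure has total mass 1, and $S_\Omega$ is the volume of a set $\Omega$. The distance is $\arccos|\langle\psi|\phi\rangle|$. We write
$$
x=|\langle\psi|\phi\rangle|^2,\qquad y=Nx,\qquad d\nu=(N-1)(1-x)^{N-2}dx,
$$
so that $\nu$ is the distribution of $x$ for uniform inputs. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line and depend only on their subscripts.

**Definition.** A *classical state* is a pair $h=(\rho,\xi)$, where $\rho(\psi)$ is a probability density and $0\le\xi(\phi)\le1$. Its *cost* is $D(\rho)=\int d\psi\,\rho\log\rho$. Its *profile* $q_h(x)$ is the mean of $\xi(\phi)$ when $\psi$ is drawn from $\rho$ and $\phi$ is uniform among the tests with $|\langle\psi|\phi\rangle|^2=x$. A *model* is a probability distribution $\pi$ over classical states. Its cost and its profile $q$ are the averages over $\pi$. It is *exact* if $q(x)=x$ on $[0,1]$.

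Here $\rho$ is Bob's knowledge of $\psi$, and $\xi(\phi)$ is his probability of accepting, that is, of giving the outcome $|\phi\rangle\langle\phi|$. Profiles are continuous, as is seen by approximating $\rho$ in $L^1$ with continuous functions.

A one-way protocol run on a uniform $\psi$ gives a model whose cost is the mutual information between $\psi$ and Bob's data. Conversely, a model rotated by a uniformly random unitary gives a simulation with acceptance probability $q(x)$ and mutual information equal to its cost. The continuous primal and dual problems of Ref. [2] therefore take the following form.

**Problem 1.** Find the infimum $\mathcal C(N)$ of the cost over exact models.

**Problem 2.** Maximize $\beta+\int xp(x)\,d\nu$ subject to
$$
\int d\psi\,e^{\beta+V_\Omega(\psi)}\le1\quad\forall\,\Omega,\qquad V_\Omega(\psi)\equiv\int_\Omega d\phi\;p(|\langle\psi|\phi\rangle|^2).\tag{2}
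$$

We call a feasible pair $(p,\beta)$ a *certificate*, and denote by $\mathcal C_k(N)$ the supremum of the objective over polynomials $p$ of degree at most $k$. In the notation of Ref. [2], $p=\lambda(1,\psi,\phi)-\lambda(2,\psi,\phi)$ and $\beta$ is the mean of $\lambda(2,\psi,\phi)$. General bounded multipliers of degree $k$ in the entries of $|\phi\rangle\langle\phi|$ reduce to this form by averaging over unitaries, since the constraints are convex and invariant.

For a certificate, Jensen's inequality gives $\beta+\int d\psi\,\rho V_\Omega\le D(\rho)$. Every $\xi$ is a mixture of indicator functions. Hence, for every model with profile $q$,
$$
\Psi(q)\equiv\beta+\int pq\,d\nu\;\le\;\text{cost of the model}.\tag{3}
$$
The value of the certificate is $\Psi(x)$, so $\mathcal C_k(N)\le\mathcal C(N)$.

## II. TOOLS

This section collects a simulation method and some estimates on the heat kernel and on polynomials. From now on,
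$$
L\equiv\log k,\qquad\kappa\equiv k^2/K.
$$
Thus $k\le\kappa\le k^2$, $N\kappa=k\max(k,N)$, and $\Phi=\log\kappa\log K+\frac12\log^2K$.

### A. Simulation by nested cells

The following is the construction of Ref. [5], specialized to two outcomes.

**Lemma 1.** Let Alice's input $\vec a$ range over a subset of the ball of radius 2 in $\mathbb C^m$. Let $F(\vec a,\vec b)\in[0,1]$ be $\Lambda$-Lipschitz in $\vec a$ for each input $\vec b$ of Bob. With shared randomness, Bob can accept with probability exactly $F(\vec a,\vec b)$ after one message whose alphabet has average logarithmic size at most $Cm\log(2+\Lambda)$.

*Proof.* At level $j\ge1$, use the dyadic cubes of side $2^{-j}/[(2+\Lambda)\sqrt{2m}]$. By comparing volumes, at most $[C(2+\Lambda)2^j]^{2m}$ of them meet the ball. On each, $F$ varies by at most $2^{-j}$.

The parties choose level $j$ with probability $2^{-j}$, and Alice sends her cube $Q_j$. Bob sets $f_0=0$ and computes
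$$
f_i=\min\{\inf\nolimits_{Q_i}F(\cdot,\vec b),\;f_{i-1}+2^{-i}\},\qquad i\le j.
$$
He accepts with probability $2^j(f_j-f_{j-1})\in[0,1]$. By induction, $f_j\le F\le f_j+2^{-j}$ on $Q_j$. The total acceptance probability is $\lim_jf_j=F$. $\square$

A message raises the average of $D(\rho)$ by at most its average logarithmic size. In particular,
$$
\mathcal C(N)\le CN.\tag{4}
$$

### B. The heat kernel

Let $f_d$ be the component of a function $f$ in the space of harmonics of bidegree $(d,d)$. This space has dimension at most $\binom{N+d-1}{d}^2$. For $0<r\le1$, the heat semigroup $T_r$ multiplies $f_d$ by $r^{d+d(d-1)/N}$. We denote its kernel by $G_r(x)$. On functions of $v=N|\langle\chi|\phi\rangle|^2$, with $\chi$ fixed,
$$
T_r=e^{\mathcal A\log(1/r)},\qquad\mathcal A=v(1-v/N)\partial_v^2+(1-v)\partial_v.\tag{5}
$$
The classical state with $\rho(\psi)=G_r(|\langle\chi|\psi\rangle|^2)$ and $\xi=F(v)$ has profile $(T_rF)(y)$, since $T_r$ commutes with averaging at a fixed overlap.

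The manifold has Ricci curvature $2N$, and $T_r=\exp[\Delta\log(1/r)/4N]$. The Bakry–Émery hypercontractivity theorem [8, Ch. 5] therefore states that, for $1<a\le b$,
$$
\|T_rf\|_b\le\|f\|_a\quad\text{if}\quad r\le\frac{a-1}{b-1}.\tag{6}
$$

**Lemma 2.** Let $s>0$ and $r=1/(1+s)$. Then
$$
D(G_r)\le(N-1)\log(1+1/s).\tag{7}
$$
Furthermore, let $\chi$ be drawn from the heat kernel centered at $\psi$, and put $z=(1+s)v-s$. Then $\mathbb Ez=y$ and, for real $\theta<1/s$,
$$
\mathbb Ee^{\theta z}\le\frac{e^{-\theta s}}{1-\theta s}\exp\frac{\theta y}{1-\theta s}.\tag{8}
$$

*Proof.* Use $\log(1/r)$ as time, and let $\mathcal F$ be minus the time derivative of $D(G_r)$. Bochner's formula and the Cauchy–Schwarz inequality give the standard estimate $\dot{\mathcal F}\le-\mathcal F-\mathcal F^2/(N-1)$. Hence $\mathcal F\le(N-1)r/(1-r)$, which integrates to Ineq. (7).

The mean of $z$ follows from $\mathcal A(v-1)=-(v-1)$. Next, the function
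$$
(1-\lambda+\lambda r)^{-1}\exp[\lambda rv/(1-\lambda+\lambda r)]
$$
solves the heat equation of $v\partial_v^2+(1-v)\partial_v$ with initial value $e^{\lambda v}$. Being convex in $v$, it is a supersolution for $\mathcal A$, so it bounds $T_re^{\lambda v}$ from above. Take $\lambda=(1+s)\theta$. $\square$

### C. Jacobi polynomials

For $j\ge0$, the polynomials $J_d(x)=P_d^{(j,0)}(2x-1)$ are orthogonal on $[0,1]$ with weight $(1-x)^j$ and squared norm $1/(2d+j+1)$. They satisfy $J_d(1)=\binom{d+j}{d}$ and [9, Theorem 7.2]
$$
(1-x)^{j/2}|J_d(x)|\le|J_d(0)|=1.\tag{9}
$$
For $j=N-2$, the Funk–Hecke formula gives $q_{(\rho,\xi)}(x)=\sum_d\langle\rho_d,\xi_d\rangle J_d(x)/J_d(1)$ whenever $\rho$ is bounded.

**Lemma 3.**

(a) If $\deg p\le k$, each of the measures $|p|\,d\nu$ and $(1-x)|p|\,d\nu$ has at most a quarter of its mass in any interval of length $1/(24N\kappa)$.

(b) There is a polynomial $B\ge0$ of degree at most $k$ with $\int B\,d\nu=1$ and $\int xB\,d\nu\le8/(N\kappa)$.

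*Proof.* (a) Let $f=(1-x)^mp$, with $m=N-2$ or $m=N-1$. Expand $p$ in the $J_d$ with $j=2m$. By Ineq. (9) and Cauchy–Schwarz,
$$
\max f^2\le(k+1)(k+2m+1)\int_0^1f^2dx.
$$
Thus $\max|f|\le6N\kappa\int_0^1|f|\,dx$.

(b) Take $j=N-2$ and $m=\lfloor k/2\rfloor+1$, and let $x_1<\dots<x_m$ be the zeros of $J_m$. Take $B\propto[J_m(x)/(x-x_1)]^2$. By orthogonality, $\int xB\,d\nu=x_1$. With $\mu=m(m+N-1)$, the hypergeometric series reads
$$
J_m(x)/J_m(0)=1-\mu x+\tfrac14\mu(\mu-N)x^2-\cdots.
$$
Hence $\sum_ix_i^{-1}=\mu$ and $\mu^2/2\le\sum_ix_i^{-2}\le\mu/x_1$. This gives $x_1\le2/\mu\le8/(N\kappa)$. $\square$

## III. CERTIFICATES OF BOUNDED DEGREE

**Theorem 1.** For every $\epsilon>0$, $k\ge3$ and $N\ge2$,
$$
|\mathcal C_k(N)-\Phi(k,N)|\le\epsilon\,\Phi(k,N)+C_\epsilon\log k\,\log\log k.\tag{10}
$$
In particular, $\mathcal C_k(N)=(\frac32+o(1))\log^2k$ as $k\to\infty$, uniformly for $N\ge k$.

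**Theorem 2.** For every $k\ge3$ and $N\ge2$,
$$
\mathcal C_k(N)\le C\log k\,\log(2+N/\log k).\tag{11}
$$
Thus, $\mathcal C_k(N)\ge\eta N$ with $\eta>0$ requires $k\ge e^{c_\eta N}$. Conversely, $\mathcal C_k(N)\ge cN-C$ for $k\ge16^N$.

The following picture motivates the proofs. The Born rule is a mixture of thresholds in $y$ with weights $dy/N$. A threshold at $y$ that accepts orthogonal inputs with probability $e^{-t}$ costs about $Nt/y$. A polynomial of degree $k$ resolves only the range $1/\kappa\lesssim y\lesssim K$, so it does not notice this error when $t\simeq\log(\kappa y)$. The total cost is $\int_1^K\log(\kappa y)\,dy/y=\Phi$.

We first prove the two upper bounds. Then, we construct the certificates. As $\mathcal C_k(N)$ is nonnegative and nondecreasing in $k$, we may assume that $k$ is large in terms of $\epsilon$.

### A. Upper bounds

Fix $\gamma\in[\frac12,1)$, let $k$ be large in terms of $\gamma$, and let $(p,\beta)$ be a certificate of degree at most $k$ with $\Psi(x)\ge0$. The empty set in Ineq. (2) gives $\beta\le0$.

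Let $C_0$ be a large absolute constant, chosen in the proof of Lemma 6. If $N<C_0L$, both upper bounds follow from Ineq. (4). Otherwise, we distinguish two cases and define a parameter $s_0$:

- *Low degree:* $kL^2\le N$, and $s_0=k$.
- *High degree:* $kL^2>N$, and $s_0=N/(C_0L)$. Here $N\le k^2$.

In both cases, $1\le s_0\le\min(KL,N/L)$.

We begin by bounding the size of $p$. Let $p_\pm$ be its positive and negative parts, take its norms with respect to $\nu$, and put
$$
E=\beta+\int p_+d\nu,\qquad M=1+\frac{\|p\|_1}{N},\qquad W=\int\min(y,1)\,p_-d\nu.
$$

**Lemma 4.** We have $M\le k^4$, $0\le E\le CNL$, and
$$
\int p_-d\nu\le3E+32\kappa W.\tag{12}
$$
For low degree, we also have $\int p_+d\nu\le CNL$ and
$$
\int_{y>24k}x|p|\,d\nu\le e^{-k}M.\tag{13}
$$

*Proof.* The condition $\Psi(x)\ge0$ reads
$$
\int[(1-x)p_++xp_-]\,d\nu\le E.\tag{14}
$$
By Lemma 3(a), at least three quarters of $\int(1-x)|p|\,d\nu$ come from $y\ge1/(24\kappa)$. This integral is therefore at most $\frac43E+32\kappa W$. Adding $\int xp_-d\nu\le E$ gives Ineq. (12). The same lemma, applied to $|p|\,d\nu$ at both ends of $[0,1]$, gives
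$$
M\le1+96\kappa\int x(1-x)|p|\,d\nu.\tag{15}
$$

Now take $\Omega=\{\phi:p(|\langle\chi|\phi\rangle|^2)>0\}$, so that $\beta+V_\Omega(\chi)=E$. Along a geodesic, $V_\Omega$ is a trigonometric polynomial of degree at most $2k$, bounded by $\|p\|_1$. By Bernstein's inequality, $\beta+V_\Omega\ge E-N$ within distance $1/(2kM)$ of $\chi$. This ball has volume at least $(4kM)^{-2N}$. Thus, Ineq. (2) implies
$$
E\le CN\log(kM).\tag{16}
$$
For high degree, Ineqs. (14)–(16) give $M\le Ck^3\log(kM)$, and hence $M\le k^4$.

For low degree, Ineq. (6) gives $\|p_d\|_4\le9^d\|p_d\|_2$ for $d\le k$. So $\|p\|_4\le2\cdot9^k\|p\|_2$, and Hölder's inequality gives $\|p\|_2\le4\cdot81^k\|p\|_1$. The density of $y$ is at most $e^{-y/2}$, so Cauchy–Schwarz yields Ineq. (13).

Put $R=24kE/N+e^{-k}M$. Since $24k/N\le\frac12$ and $\int p_+d\nu=E+|\beta|$, we have $\int xp_+d\nu\le R+|\beta|/2$. The condition $\Psi(x)\ge0$ then gives
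$$
|\beta|/2+\int xp_-d\nu\le R.
$$
Consequently, $\int x|p|\,d\nu\le3R$. Ineqs. (15) and (16), with $\kappa=k$, give $M\le Ck^2\log(kM)+Cke^{-k}M$. Again $M\le k^4$.

In both cases, Ineq. (16) now gives $E\le CNL$. For low degree, $\int p_+d\nu\le E+2R\le CNL$. $\square$

Next, we decompose the Born rule into soft thresholds. For $0\le s\le s_0$, put $r=1/(1+s)$ and
$$
t(s)=\gamma^{-1}\log[\kappa L^2(1+s)],\qquad b(s)=s+\frac1{t(0)},\qquad a(s)=b(s)t(s).
$$
Then $L\le t\le10L$, $a(0)=1$, and $t\le a'\le t+2$. With $z=(1+s)v-s$, define
$$
F_s(v)=\frac b\gamma\log(1+e^w),\qquad w=\frac{\gamma(z-a)}b,\qquad H_s=T_rF_s.
$$
The function $F_s$ is a smooth version of $(z-a)_+$.

**Lemma 5.** There are classical states with profiles $q_s$ and costs at most $N\log(1+1/s)$ such that
$$
y=g+\int_0^{s_0}a'(s)\,q_s\,ds+H_{s_0},\qquad\frac12\min(y,1)-\frac{C_\gamma}{\kappa L}\le g\le1.\tag{17}
$$

*Proof.* By Eq. (5), $-\partial_sH_s=T_r\eta_s$, where $\eta_s=-\partial_sF_s-\mathcal AF_s/(1+s)$. Put
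$$
\sigma=\frac{e^w}{1+e^w},\qquad u=\frac{\gamma(1+s)v}b=w+\gamma t+\frac{\gamma s}b\ge0.
$$
Differentiation gives
$$
\eta_s=a'\sigma-\frac{\log(1+e^w)-w\sigma}\gamma-u\Big(1-\frac vN\Big)\sigma(1-\sigma).
$$
The numerator of the second term is the binary entropy of $\sigma$. In particular, $\eta_s\le a'$.

If $w\ge0$, then $\sigma\ge\frac12$ and $u(1-\sigma)\le1+t/2$, so $\eta_s\ge\sigma(t/2-4)\ge0$. If $w<0$, we use $\log(1+e^w)\le2\sigma$ and $-w\le\gamma t+\gamma-u$ to get
$$
\eta_s\ge\sigma[(\gamma^{-1}-1)u-5].
$$
This can be negative only for $u\le5/(1-\gamma)$. Since $\sigma\le e^{u-\gamma t}$, we obtain everywhere
$$
\eta_s\ge-C_\gamma e^{-\gamma t}=-\frac{C_\gamma}{\kappa L^2(1+s)}.\tag{18}
$$

Let $q_s$ be the profile of the classical state with density $G_r$ and response $(\eta_s)_+/a'$. Its cost is bounded by Ineq. (7). Define $g$ by the equality in (17). Integrating Ineq. (18) over $s$, we find
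$$
0\le y-F_0(y)-g\le C_\gamma/(\kappa L).
$$
The function $y-F_0(y)$ is increasing and at most 1. Its slope is at least $\frac12$ on $[0,1]$, and its value at zero is at least $-1/(\kappa L^2)$. The bounds on $g$ follow. $\square$

It remains to control the last term of the decomposition.

**Lemma 6.** Let $\alpha=a(s_0)/N$. Then
$$
\mathcal R\equiv(1-\alpha)\beta+\frac1N\int pH_{s_0}\,d\nu\le CL.
$$

*Proof.* Since $a(s_0)\le20Ls_0$, we have $\alpha\le0.1$ for large $k$ and $C_0$.

*Low degree.* Use $\log(1+e^w)\le e^w$ and Ineq. (8) with $\theta=\gamma/b$. For $y\le24k$, this gives $H_{s_0}\le C_\gamma be^{-\gamma t}\le1$. For $y>24k$, Eq. (17) gives $H_{s_0}\le2y$. As $\beta\le0$, Lemma 4 implies
$$
\mathcal R\le\frac1N\int p_+d\nu+2e^{-k}M\le CL.
$$

*High degree.* Here $\mathcal R=(1-\alpha)\Psi(\bar q)$, where $\bar q=H_{s_0}/[N(1-\alpha)]$, and $\|p\|_1\le NM\le k^6$. By Ineq. (3), it is enough to find a protocol of cost $CL$ whose acceptance probability is uniformly within $Ck^{-8}$ of $\bar q$. We combine two rules.

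For the first rule, Alice gives Bob the sample $\chi$ of Lemma 2 with $s=s_0$. This costs at most $N/s_0=C_0L$. Bob computes $Z=z/N$. Ineq. (8) with $\theta=\pm1/(60s_0)$ gives
$$
\Pr(|Z-x|>0.1)\le2e^{1-N/(900s_0)}\le k^{-10}\tag{19}
$$
for large $C_0$. Regard $F_{s_0}/N$ as an increasing function $f(Z)$. Both $Z$ and $f(Z)$ are $O(k^2)$, and for $Z\ge0.2$,
$$
0\le f(Z)-(Z-\alpha)\le e^{-N/(40s_0)}\le k^{-10}.
$$
Bob accepts with probability $\min\{1,f(Z)/(1-\alpha)\}$. For $x\le0.7$, the truncation is inactive outside the event in (19), so the acceptance probability is $\bar q+O(k^{-8})$. The same estimates and $\mathbb EZ=x$ show that
$$
\bar q=\frac{x-\alpha}{1-\alpha}+O(k^{-8})\qquad\text{for }x\ge0.3.\tag{20}
$$

For the second rule, the parties share an $m\times N$ matrix $\Gamma$ of independent centered complex Gaussians with variance $1/m$. Put $\vec a=\Gamma\psi$, $\vec b=\Gamma\phi$ and
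$$
Y=1-\frac m{m-1}\Big(|\vec a|^2|\vec b|^2-|\langle\vec a|\vec b\rangle|^2\Big).
$$
Then $Y\le1$, $\mathbb EY=x$ and $\mathbb EY^2\le C$. The three inner products are averages of $m$ independent subexponential variables. Hence, for a suitable $m=O(L)$, the inequalities $|\vec a|,|\vec b|\le2$ and $|Y-x|\le0.1$ hold with probability at least $1-k^{-20}$.

Each party replaces its vector by zero if the norm exceeds 2. They then apply Lemma 1 to $(Y-\alpha)/(1-\alpha)$ truncated to $[0,1]$, at cost $CL$. For $x\ge0.3$, the truncation is inactive on the good event. By Cauchy–Schwarz and Eq. (20), the acceptance probability is $\bar q+O(k^{-8})$.

Alice supplies the data of both rules, together with a second, independent heat-kernel sample giving $Z'$. Bob follows the first rule if $Z'\le\frac12$ and the second otherwise. Both rules are accurate on $[0.3,0.7]$. Outside this interval, Ineq. (19) shows that the wrong one is chosen with probability at most $k^{-10}$. The three pieces of data are independent given $\psi$, so the total cost is at most the sum of their costs. $\square$

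*Proof of the upper bounds in Theorems 1 and 2.* By Ineqs. (12) and (17),
$$
\Psi(g)\le E-\frac W2+\frac{C_\gamma}{\kappa L}(3E+32\kappa W)\le2E\le CNL.
$$
Since $1+\int_0^{s_0}a'\,ds=N\alpha$, Eq. (17) and Ineq. (3) give
$$
\begin{aligned}
\Psi(x)&=\frac{\Psi(g)}N+\frac1N\int_0^{s_0}a'\,\Psi(q_s)\,ds+\mathcal R\\
&\le CL+\int_0^{s_0}[t(s)+2]\log(1+1/s)\,ds\\
&\le CL+\gamma^{-1}\Big(\log\kappa\log s_0+\tfrac12\log^2s_0\Big)+C\log L\,\log s_0.
\end{aligned}
$$
As $s_0\le KL$, this is at most $\Phi/\gamma+CL\log L$. Taking $\gamma$ close to 1 proves the upper bound in (10). Taking $\gamma=\frac12$ and using also $s_0\le N/L$ proves Ineq. (11). $\square$

### B. Matching certificates

We need one more estimate. It says that a classical state of low cost cannot reject nearly orthogonal inputs much more efficiently than random ones. The proof adapts the argument of Klartag and Regev [10] for the real sphere.

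**Lemma 7.** Let $\rho\le e^I$ be a probability density with $I\le N$. Then, for $d\ge1$,
$$
\|\rho_d\|_2\le[e^2\max(1,I/d)]^d.\tag{21}
$$
There is an absolute $c_0>0$ such that, if $S_\Omega=e^{-\tau}$ and $(1+I)(1+\tau)\le c_0N$, then
$$
q_{(\rho,1_\Omega)}(x)\ge\tfrac12e^{-\tau}\qquad\text{for }x\le1/N.\tag{22}
$$

*Proof.* Ineq. (6) gives $r^{d+d(d-1)/N}\|\rho_d\|_2\le\|\rho\|_{1+r}\le e^{rI}$. Take $r=\min(1,d/I)$ and use $d\log(I/d)\le I\le N$. This proves Ineq. (21).

Let $f=e^\tau1_\Omega$ and use the Funk–Hecke formula for $e^\tau q$. The term $d=0$ equals 1. For $x\le1/N$, Ineq. (9) gives $|J_d(x)|\le2$. Also, $J_d(1)$ is nondecreasing in $d$ and at least $(N/2d)^d$.

Put $d_*=1+\max(I,\tau)$. For $1\le d\le d_*$, Ineq. (21), applied to $\rho$ and $f$, bounds the modulus of term $d$ by
$$
2\,[2e^4(1+I)(1+\tau)/N]^d.
$$
By Cauchy–Schwarz, the remaining terms contribute at most
$$
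2e^{(I+\tau)/2}/J_{\lceil d_*\rceil}(1)\le2(4ed_*/N)^{\lceil d_*\rceil}.
$$
For small $c_0$, these bounds sum to less than $\frac12$. $\square$

*Proof of the lower bound in Theorem 1.* Let $\epsilon\le\frac14$. We may assume $K\ge L^6$, since otherwise $\Phi\le12L\log L$. On the interval from $r_-=L^4/N$ to $r_+=K/(NL)$, define
$$
\omega(r)=-\frac d{dr}\frac{\log(N\kappa r)}r=\frac{\log(N\kappa r)-1}{r^2}>0.
$$
Integrals over $r$ are taken on this interval. We have
$$
\int\omega\,dr\le\frac{2N}{L^3},\qquad\Phi-CL\log L\le\int r\omega\,dr\le2L^2.\tag{23}
$$
Let $G_r^{(k)}$ be the heat kernel truncated to the harmonics with $d\le k$, and let $B$ be given by Lemma 3(b). Consider the polynomial
$$
p=\int\omega(r)\,G_r^{(k)}\,dr-8N\kappa B.\tag{24}
$$
Since $\int xG_r^{(k)}d\nu=r+(1-r)/N$, we have
$$
\int xp\,d\nu\ge\Phi-CL\log L.\tag{25}
$$

Fix $\Omega$ with $S_\Omega=e^{-\tau}>0$. We claim that, if $\rho$ is uniform on a set of volume $e^{-I}$, then
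$$
\int d\psi\,\rho V_\Omega\le(1+7\epsilon)I+1.\tag{26}
$$

Suppose first that $I>N/L^2$. The bound on the dimension of the harmonics gives
$$
\|G_r-G_r^{(k)}\|_2\le\sum_{d>k}r^d\binom{N+d-1}d\le\sum_{d>k}(2e/L)^d\le1.
$$
Hence $V_\Omega\le2\int\omega\,dr\le I$, and the claim holds.

Suppose now that $I\le N/L^2$. We estimate in turn the truncation error, the term containing $B$, and the untruncated heat kernels.

*Truncation.* For $d>k$, the quantity $e^2r\max(1,I/d)$ is at most $\frac12$ and also at most $e^2r(1+I)$. By Ineq. (21), replacing $G_r^{(k)}$ with $G_r$ changes the left side of (26) by at most
$$
\int\omega\sum_{d>k}r^d\|\rho_d\|_2\,dr\le CL^22^{-k}(1+I)\le\epsilon(1+I).\tag{27}
$$

*The term containing $B$.* We have
$$
8N\kappa\int Bq_{(\rho,1_\Omega)}\,d\nu\ge2N\kappa e^{-\tau}-\epsilon(1+I).\tag{28}
$$
Indeed, Markov's inequality puts at least half of $B\,d\nu$ on $x\le1/N$. So Ineq. (28) follows from Ineq. (22) if $(1+I)(1+\tau)\le c_0N$. Otherwise, $1+\tau\ge cL^2$, and
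$$
2N\kappa e^{-\tau}\le C(1+I)(1+\tau)k^2e^{-\tau}\le\epsilon(1+I),
$$
so the right side of (28) is not positive.

*The heat kernels.* Put $Q(r)=\langle\rho,T_r1_\Omega\rangle\le1$. We show that
$$
\int\omega Q\,dr\le(1+5\epsilon)I+2N\kappa e^{-\tau}.\tag{29}
$$
For $\tau\le L$, this follows from $\int\omega\,dr\le N$. Let $\tau>L$. By Hölder's inequality and Ineq. (6), for every $u>0$,
$$
Q(r)\le\|\rho\|_{1+ru}\|1_\Omega\|_{1+1/u}\le\exp\Big(urI-\frac{u\tau}{1+u}\Big).
$$
If $rI\tau\le1$, the choice $u=\tau$ gives $Q\le8e^{-\tau}$. If $rI\le(1-2\epsilon)\tau$, the choice $u=\epsilon$ gives $Q\le e^{-\epsilon^2\tau}$. Together,
$$
Q(r)\le8e^{-\tau}+rI\tau e^{-\epsilon^2\tau}\qquad\text{for }rI\le(1-2\epsilon)\tau.
$$
By Ineqs. (23), these values of $r$ contribute at most $Ne^{-\tau}+\epsilon I$. The other values, if any, lie above $r_*=\max\{r_-,(1-2\epsilon)\tau/I\}$. They contribute at most
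$$
\frac{\log(N\kappa r_*)}{r_*}=\frac{\tau+\log(N\kappa r_*e^{-\tau})}{r_*}\le\frac I{1-2\epsilon}+N\kappa e^{-\tau}.
$$
This proves Ineq. (29). Ineqs. (27)–(29) imply the claim (26).

Apply the claim to the set $\{V_\Omega>u\}$. Its volume is at most $e^{-(u-1)/(1+7\epsilon)}$, so
$$
\int d\psi\,e^{V_\Omega/(1+8\epsilon)}\le e(1+8\epsilon)/\epsilon\le9/\epsilon.
$$
The same bound is trivial if $S_\Omega=0$. Thus, $p/(1+8\epsilon)$ and $\beta=-\log(9/\epsilon)$ form a certificate of degree at most $k$. Ineq. (25) gives its value, and rescaling $\epsilon$ completes the proof. $\square$

### C. A certificate linear in the dimension

The last part of Theorem 2 is obtained by turning the orthogonality argument of Ref. [3] into a polynomial. We use the Frankl–Rödl theorem [11]: for $m$ divisible by 4, a subset of $\{\pm1\}^m$ without orthogonal pairs has at most $2^me^{-cm}$ elements.

*Proof of the lower bound in Theorem 2.* We may assume $N\ge4$. Let $B_1\propto x^k$ and $B_0\propto(1-x)^k$ have unit integral with respect to $\nu$, and take
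$$
p=8^N(B_1-B_0).
$$
Let $\mathcal O$ be the operator that averages a function over the states orthogonal to its argument. Then $V_\Omega=8^N(f-\mathcal Of)$, where $f(\psi)=\int_\Omega B_1\,d\phi\in[0,1]$.

On the set $A=\{V_\Omega>8^N-N\}$, we have $f\ge\frac12$ and $\mathcal Of\le N8^{-N}$. Hence $\langle1_A,\mathcal O1_A\rangle\le2N8^{-N}$.

Let $m=4\lfloor N/4\rfloor$, and apply a random unitary to the normalized vectors $\{\pm1\}^m\subset\mathbb C^N$. Among those falling in $A$, delete one vector from each orthogonal pair. At most $2^me^{-cm}$ vectors remain. Taking expectations,
$$
S_A\le e^{-cm}+2^m\langle1_A,\mathcal O1_A\rangle\le Ce^{-cN}.
$$
Therefore $\int d\psi\,e^{V_\Omega-8^N}\le e^{-N}+S_A\le Ce^{-cN}$, and we may take $\beta=-8^N+cN-C$. Finally,
$$
\int xp\,d\nu=\frac{8^Nk}{k+N}\ge8^N-1
$$
for $k\ge16^N$. $\square$

## IV. CAPS ARE NOT OPTIMAL

A *cap model* is a model in which every response $\xi$ is the indicator function of a set
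$$
\Omega=\{\phi:|\langle\chi|\phi\rangle|\ge\sin\delta\},\qquad0\le\delta\le\pi/2.
$$
The center $\chi$ and the parameter $\delta$ may vary with the classical state, and $\rho$ is unrestricted. Together with the optimality conditions, the cap hypothesis of Ref. [2] says that a cap model solves Problem 1. Let $\mathcal C^{\rm cap}(N)\in[0,\infty]$ be the infimum of the cost over exact cap models.

**Theorem 3.** For every $N\ge4$, $\mathcal C^{\rm cap}(N)>\mathcal C(N)$. Moreover, there are a polynomial $p$ and a number $\beta$ that satisfy Ineq. (2) for every cap, although $\beta+\int xp\,d\nu>\mathcal C(N)$.

The proof first shows that the Born rule near orthogonality forces very precise classical states, in the spirit of Refs. [4,5]. Two such states that lie far apart can then share one message, as in Slepian–Wolf binning [12]. This saves one bit, and the resulting error can be repaired exactly for less.

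*Proof.* We first show that every exact cap model $\pi$ of finite cost can be strictly improved.

*Small values of $\delta$ are needed.* Let $\psi$ be at distance $\vartheta$ from $\chi$, and let $\phi$ be uniform at overlap $x$ with $\psi$. Then $|\langle\chi|\phi\rangle|$ is distributed as
$$
\big|\sqrt x\cos\vartheta+\sqrt{1-x}\,\zeta\sin\vartheta\big|,\tag{30}
$$
where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb C^{N-1}$. It satisfies $\Pr(|\zeta|^2\ge1-u)=u^{N-2}$ for $0\le u\le1$, and its planar density is at most $N/\pi$.

Since $q(0)=0$, almost every classical state has $q_h(0)=0$. By (30), its density is carried by the ball $\vartheta<\delta$. In particular, $\delta>0$. Acceptance at overlap $x$ requires $|\zeta|\sin\vartheta\ge\sin\delta-\sqrt x$, and hence $|\zeta|^2\ge1-2\sqrt x/\sin\delta$. As $N-2\ge2$,
$$
\frac{q_h(x)}x\le\frac4{\sin^2\delta}\,\Pr\nolimits_\rho\big(\sin\vartheta\ge\sin\delta-\sqrt x\big).
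$$
The right side tends to zero as $x\to0$, whereas the average of the left side is 1. By dominated convergence, we must have $\int\delta^{-2}d\pi=\infty$. The average of $D(\rho)$ is finite. Thus, for every $\eta>0$, the set
$$
\mathcal G=\{h:\delta^2[D(\rho)+1]\le\eta\}
$$
has positive probability. We take $\eta$ small in terms of $N$. In particular, $\delta\le1/12$ on $\mathcal G$.

*Merging.* Fix $h\in\mathcal G$. Choose $\chi'$ uniformly with $|\langle\chi|\chi'\rangle|^2=\frac12$, and let $U$ be the unitary reflection exchanging the two rays. Form the classical state with
$$
\rho'=\tfrac12(\rho+\rho\circ U),\qquad\Omega'=\Omega\cap U\Omega.
$$
The two densities have disjoint supports, so $D(\rho')=D(\rho)-\log2$. Since $\Omega'$ is invariant under $U$, the profile equals that of $(\rho,1_{\Omega'})$. Averaged over $\chi'$, it is $q_h-q_{(\rho,\ell)}$, where
$$
\ell(\phi)=1_\Omega(\phi)\Pr\nolimits_{\chi'}\big(|\langle\chi'|\phi\rangle|<\sin\delta\big).
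$$
Put $u=|\langle\chi|\phi\rangle|^2$. As in (30), $\sqrt2\,|\langle\chi'|\phi\rangle|$ is distributed as $|\sqrt u+\sqrt{1-u}\,\zeta|$. For $u\ge\frac23$, this exceeds $\sqrt2\,\delta$, so $\ell=0$. For $u<\frac23$, the event confines $\zeta$ to a disk of radius $\sqrt6\,\delta$, so $\ell\le6N\delta^2$.

*Repair.* Let $w=24N\delta^2$ and
$$
F(\psi,\phi)=|\langle\psi|\phi\rangle|^2+\ell(\phi)/w.
$$
If $\psi$ is within distance $\delta$ of $\chi$ and $\ell(\phi)\ne0$, then $|\langle\psi|\phi\rangle|^2\le\frac23+\delta\le\frac34$. Hence $0\le F\le1$ on the support of $\rho$. Also, $F$ is 2-Lipschitz in $\psi$. Lemma 1, with $\psi$ drawn from $\rho$, gives a model with profile $x+q_{(\rho,\ell)}/w$ and cost at most $D(\rho)+CN$.

Replace $h$ with the merged states, of total weight 1, and this repair model, of weight $w$. The weighted profiles sum to $q_h+wx$. For small $\eta$, the weighted costs sum to at most
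$$
D(\rho)-\log2+24N\delta^2[D(\rho)+CN]\le D(\rho)-\tfrac12\log2.
$$
Do this for all $h\in\mathcal G$, and divide all weights by $1+\int_{\mathcal G}w\,d\pi$. The result is an exact model of strictly smaller cost.

*Compactness and duality.* Rotate all centers to a fixed $\chi$ and mix the classical states with equal $\delta$. This preserves the profile and does not raise the cost. A cap model is then a joint distribution of $(\delta,\psi)$ on a compact space. Its cost is its relative entropy with respect to the product of its $\delta$-marginal and $d\psi$. This functional is convex and weakly lower semicontinuous. Each moment $\int x^jq\,d\nu$ is linear and weakly continuous, and the model is exact if and only if all these moments have their Born values.

The infimum $\mathcal C^{\rm cap}(N)$ is therefore attained whenever it is finite. The improvement above and Ineq. (4) give $\mathcal C^{\rm cap}(N)>\mathcal C(N)$.

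By compactness, there is a $k$ such that the least cost of a cap model with the correct moments for $j\le k$ still exceeds $\mathcal C(N)$. This least cost is a convex, lower semicontinuous function of the $k+1$ moments. It thus has an affine minorant $\beta+\int pq\,d\nu$, with $\deg p\le k$, that exceeds $\mathcal C(N)$ at $q=x$. For a single cap $\Omega$ and $\rho\propto e^{V_\Omega}$, the minorant inequality is exactly Ineq. (2). $\square$

The argument does not cover $N=3$. There, however, the two hypotheses of Ref. [2] cannot hold together. Caps of volume $\frac13$ have $\cos^4\delta=\frac13$, so $\delta<\pi/4$. The ball of radius $\delta$ carrying $\rho$ then lies strictly inside $\Omega$, whose radius is $\pi/2-\delta$. This forces $q=1$ on an interval near $x=1$, contrary to exactness.

## V. CONCLUSION

We have examined the two routes proposed in Ref. [2] toward lower bounds for a noiseless channel with rank-1 tests. The saturation observed for degree 1 occurs at every fixed degree $k$, at a level asymptotic to $\frac32\log^2k$. The multipliers (24) attain this level. A polynomial certificate of the true order $2^n$ exists, but its degree has to be doubly exponential in $n$. The restriction to caps, which would reduce the optimization to functions of one variable, changes its value from two qubits onward.

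Two questions are left open. Theorem 1 gives the leading constant only when $\log\log k=o(\log N)$, and we have not shown that Ineq. (11) is tight throughout the range between that regime and $\log k\simeq N$. We also do not know whether a mixture of caps of different sizes is optimal for a qutrit.
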